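# Counting Missing Unions: Dimension-Free Bounds above the Threshold $\frac{3-\sqrt5}{2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu showed that a family $\mathcal F$ of at least two sets cannot be union-closed if all element frequencies are below $0.38234$. This constant exceeds $\psi=\frac{3-\sqrt5}{2}$, which is optimal when a $o(1)$ fraction of the pairs may have their union outside $\mathcal F$. We strengthen Yu's theorem by counting these pairs. If all frequencies are at most $t>\psi$ and $\mathcal F$ is sufficiently large, there are at least $|\mathcal F|^{2-(\kappa+o(1))(t-\psi)^2}$ of them. Here $o(1)\to0$ as $t\downarrow\psi$, and the constant $\kappa\approx67.46$ is best possible. Using two computer-assisted inequalities of Costa and Sadhu, we also obtain an explicit exponent of the same order for every $t\in(\psi,0.382885)$. In particular, Yu's bound holds for large families in which at most a fraction $|\mathcal F|^{-1/190}$ of the unions are missing. Finally, we determine the best constant in a Rényi version of Gilmer's inequality at frequency $\psi$, to first order as the Rényi parameter increases to $1$. We do not raise the constant for exactly union-closed families.

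## 1. Introduction

Let $\Omega=\{0,1\}$. We identify a family of subsets of $[n]$ with a set $A\subseteq\Omega^n$, so that union becomes the coordinatewise OR operation $\vee$. For independent $X^n,Y^n\sim\mathrm{Unif}(A)$, put
$$p_A:=\max_{i\in[n]}\mathbb P(X_i=1),\qquad \varepsilon_A:=\mathbb P(X^n\vee Y^n\notin A).$$
The family is union-closed exactly when $\varepsilon_A=0$.

**Conjecture 1 (Frankl).** If $|A|\ge2$ and $\varepsilon_A=0$, then $p_A\ge1/2$.

Gilmer [8] proved the first constant lower bound on $p_A$ by comparing the entropies of $X^n\vee Y^n$ and $X^n$. His constant was raised to $\psi:=\frac{3-\sqrt5}{2}\approx0.38197$ in [1,4,11,12]. Sawin [12] passed $\psi$ by using dependent samples. Yu [13] placed this idea in a framework based on maximal correlation and obtained $0.38234$; see also Cambie [3]. Liu [10] introduced conditionally i.i.d. couplings. With these, Jiang [9] and Costa and Sadhu [6] reached $0.382885$, the best constant we have found in the literature.

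Chase and Lovett [4] showed that $\psi$ is a real threshold. For large families, $\varepsilon_A=o(1)$ implies $p_A\ge\psi-o(1)$, and this hypothesis implies nothing better. The larger constants above are stated for $\varepsilon_A=0$. This leaves open how much closure is needed to pass $\psi$ by a given amount.

We answer this question asymptotically. For large families and small $d$, the hypothesis $\varepsilon_A\le|A|^{-d}$ forces $p_A\ge\psi+(0.1217\ldots-o(1))\sqrt d$, and the coefficient is optimal. The proof uses a coupling that gains entropy at asymptotically the least possible cost in relative entropy. The same coupling gives a dimension-free bound for Rényi entropy, a direction raised in [13].

## 2. Main Results

All logarithms are natural. We write $H$ for Shannon entropy, $h$ for binary entropy and $D(\cdot\|\cdot)$ for relative entropy. Put $\phi:=\frac{1+\sqrt5}2$ and $\sigma^2:=\psi(1-\psi)$. We will use the identities
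$$1-\psi=\frac1\phi,\qquad(1-\psi)^2=\psi,\qquad h'(\psi)=\ln\phi,\qquad\phi\,h(\psi)=\sqrt5\,\ln\phi .$$
For $t\in(\psi,1/2)$, define
$$\delta(t):=\lim_{N\to\infty}\ \sup\left\{\frac{\ln(1/\varepsilon_A)}{\ln|A|}:\ n\ge1,\ A\subseteq\Omega^n,\ |A|\ge N,\ p_A\le t\right\}.$$
When it is finite, $\delta(t)$ is the least exponent such that every large $A$ with $p_A\le t$ has at least $|A|^{2-\delta(t)-o(1)}$ pairs whose union is missing.

Cartesian powers preserve both $p_A$ and union-closedness. Hence $\delta(t)<\infty$ if and only if $p_A>t$ for every union-closed $A$ with $|A|\ge2$. Yu's bound is therefore the statement that $\delta(t)$ is finite for $t<0.38234$. Our main result determines its asymptotic value.

**Theorem 1.** As $t\downarrow\psi$,
$$\delta(t)=(\kappa+o(1))(t-\psi)^2,\qquad\kappa:=\frac{5}{2\sigma^4h(\psi)}\approx67.46 .$$

The next result is explicit, with a weaker constant. Its upper bound uses two inequalities from the computer-assisted work [6], stated in Section 5.

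**Theorem 2.** Let $t_1:=0.382885$. For $\psi<t<t_1$,
$$50\,(t-\psi)^2\le\delta(t)<\frac1{32}\left(\frac{t-\psi}{t_1-\psi}\right)^2 .$$

These theorems translate directly into frequency bounds.

**Corollary 1.**

1. Fix $\theta\in(0,1)$. For all sufficiently small $d>0$, every sufficiently large $A$ with $\varepsilon_A\le|A|^{-d}$ has $p_A\ge\psi+(1-\theta)\sqrt{d/\kappa}$. This is false with $1+\theta$ in place of $1-\theta$.
2. Every sufficiently large $A$ has $p_A>0.38234$ if $\varepsilon_A\le|A|^{-1/190}$, and $p_A>0.38288$ if $\varepsilon_A\le|A|^{-1/32}$.

Here "large" refers to $|A|$ only, and the thresholds do not depend on $n$.

For $\alpha\in(0,1)$, let $H_\alpha(Z):=\frac1{1-\alpha}\ln\sum_zP_Z(z)^\alpha$ be the Rényi entropy. Define
$$\Gamma_\alpha:=\inf\frac{H_\alpha(X^n\vee Y^n)}{H(X^n)},$$
where the infimum is over all $n$ and all i.i.d. $X^n,Y^n$ with $H(X^n)>0$ and $\mathbb P(X_i=1)\le\psi$ for every $i$. With Shannon entropy in the numerator, this infimum is $1$ [1,4,12].

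**Theorem 3.** As $\alpha\uparrow1$,
$$\Gamma_\alpha=1+(\kappa'+o(1))(1-\alpha),\qquad\kappa':=\frac{\sigma^4(\ln\phi)^2}{2h(\psi)}\approx0.0097 .$$

Theorems 1 and 3 need no computer assistance. Both rest on the following proposition, in which the error terms depend on $\eta$ alone and refer to $\eta\to0$.

**Proposition 1.** Let $\eta>0$ be sufficiently small, $t\in[\psi,\psi+\eta]$ and $\rho\in[0,\eta]$. Let $X^n,Y^n$ be independent with a common law $\mu$ and entropy $H:=H(X^n)>0$. Suppose that $\mathbb P(X_i=1)\le t$ for all $i$, and that $H(X^n\vee Y^n)\le(1+\eta)H$. Then there are a coupling $Q$ of $(\mu,\mu)$ and a number $K\le(1+o(1))\frac{\rho^2}{2h(\psi)}H$ such that
$$H_Q(X^n\vee Y^n)\ge\Big(1-\phi(t-\psi)+\frac{\sigma^2\ln\phi}{h(\psi)}\rho-o(\eta)\Big)H,\tag{1}$$
$$D(Q\|\mu^{\otimes2})\le K,\tag{2}$$
$$Q(E)\le e^{K+H^{2/3}}\mu^{\otimes2}(E)+H^{-1/3}\quad\text{for every event }E.\tag{3}$$

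Section 3 deduces Theorems 1 and 3, Section 4 proves Proposition 1, and Section 5 proves Theorem 2. From now on we write $X,Y$ for $X^n,Y^n$.

## 3. Proofs of Theorems 1 and 3

### 3.1. From entropy to missing unions

Let $\mu=\mathrm{Unif}(A)$ and $H=\ln|A|$, and let $Q$ be any law on $A^2$. As in [4], conditioning on whether $X\vee Y\in A$ gives
$$H_Q(X\vee Y)\le\ln2+\big(1+Q(X\vee Y\notin A)\big)H.$$
Fix $c>0$. If $Q$ satisfies (3) and $H_Q(X\vee Y)\ge(1+c)H$, it follows that
$$\varepsilon_A\ge\frac c2\,e^{-K-H^{2/3}}\tag{4}$$
once $|A|$ is large in terms of $c$. The independent coupling satisfies (3) with $K=0$.

### 3.2. Proof of Theorem 1

*Upper bound.* Fix $\theta>0$, take $t$ close to $\psi$, and set
$$\eta=\rho=(1+\theta)\sqrt5\,(t-\psi)/\sigma^2 .$$
Let $p_A\le t$. If independent samples satisfy $H(X\vee Y)>(1+\eta)H$, then (4) applies with $K=0$. Otherwise we apply Proposition 1. The term involving $\rho$ in (1) equals $(1+\theta)\phi(t-\psi)$, so (4) applies with $c=\theta(t-\psi)$. Letting $|A|\to\infty$ gives
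$$\delta(t)\le(1+o(1))\frac{\rho^2}{2h(\psi)}=(1+o(1))(1+\theta)^2\kappa\,(t-\psi)^2,$$
and $\theta$ is arbitrary.

*Lower bound.* We vary the parameters in the example of Chase and Lovett [4]. Let $D_t(b)$ be the mutual information of two $\mathrm{Bern}(t)$ variables with covariance $b$. It increases for $b\ge0$. Taylor's formula and Pinsker's inequality give
$$D_t(b)=\frac{(1+O(|b|))\,b^2}{2t^2(1-t)^2},\qquad D_t(b)\ge8b^2.\tag{5}$$
By Stirling's formula, two independent uniform sets of size $tn+O(1)$ meet in exactly $(t^2+b)n$ elements with probability $e^{-nD_t(b)+o(n)}$.

Fix $t\in(\psi,1/2)$ and put $b_t:=3t-1-t^2=(t-\psi)(\phi^2-t)$. For small $\theta>0$, let $A$ consist of all vectors of weight $\lfloor tn\rfloor-1$ and all vectors of weight at least $(1-t+\theta)n$. The second part is an exponentially small fraction of $A$. Thus $p_A\le t$ for large $n$, and $\ln|A|=nh(t)+o(n)$.

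A union can be missing only if both vectors lie in the first part and meet in at least $(t^2+b_t-\theta)n-O(1)$ elements. Letting $n\to\infty$ and then $\theta\to0$, we obtain
$$\delta(t)\ge D_t(b_t)/h(t).\tag{6}$$
Since $\phi^2-\psi=\sqrt5$, (5) shows that the right side is $(\kappa+o(1))(t-\psi)^2$. ∎

### 3.3. Proof of Theorem 3

Put $\eta=1-\alpha$ and $Z=X\vee Y$. For any law $Q$ of $(X,Y)$, Jensen's inequality and data processing give
$$H_\alpha(Z)\ge H_Q(Z)-\frac{\alpha}{\eta}D(Q\|\mu^{\otimes2}).$$
If $H(Z)>(1+\eta)H$, take $Q=\mu^{\otimes2}$. Otherwise use Proposition 1 with $t=\psi$ and $\rho=\eta\sigma^2\ln\phi$. In both cases $H_\alpha(Z)\ge(1+\kappa'\eta-o(\eta))H$.

For the converse, let $\mu$ be uniform on the vectors of weight $\lfloor\psi n\rfloor$. Then $H(X)/n\to h(\psi)$. Given its weight, $Z$ is uniform, so
$$\frac1nH_\alpha(Z)\to\max_b\Big[h(\psi+b)-\frac\alpha\eta D_\psi(b)\Big].$$
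By (5) and $h(\psi+b)\le h(\psi)+b\ln\phi$, the maximizer is $O(\eta)$. The maximum is therefore at most $h(\psi)+(\frac12+o(1))\eta\sigma^4(\ln\phi)^2$. ∎

## 4. Proof of Proposition 1

We will correlate $X$ and $Y$ weakly on the coordinates that carry substantial conditional entropy. The other coordinates carry only $O(\eta H)$ entropy in total. However, this is the same order as the intended gain, and even a weak correlation may destroy it. To protect it, we first condition on a sparse random sample of their contribution. The main step, Lemma 4, shows that this sample reveals little about the coordinates to be correlated.

Complement all bits, so that the union becomes $Z=X\wedge Y$. Write $P$ for the law under which $X,Y$ are independent. Unmarked expectations and entropies refer to $P$. Set
$$m:=1-\psi,\qquad m_i:=\mathbb EX_i\ge1-t\ge0.61,$$
$$x_i:=P(X_i=1\mid X^{i-1}),\qquad y_i:=P(Y_i=1\mid Y^{i-1}),\qquad e_i:=\mathbb Eh(x_i),$$
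$$N_i:=-Z_i\ln(x_iy_i)-(1-Z_i)\ln(1-x_iy_i),\qquad N:=\sum_iN_i .$$
Then $\sum_ie_i=H$. Gilmer's chain rule argument gives
$$\mathbb EN=\sum_iH(Z_i\mid X^{i-1},Y^{i-1})\le H(Z)\le(1+\eta)H.\tag{7}$$

We use the Donsker–Varadhan inequality [7]: $\mathbb E_Qf\le D(Q\|P)+\ln\mathbb E_Pe^f$. The quantity $P(X,Y)e^N$ is the product of the conditional probabilities $P(X_i,Y_i\mid X^{i-1},Y^{i-1},Z_i)$. Its sum over the pairs with a given meet is thus at most $1$. Hence $\mathbb E_P[e^NQ_Z(Z)]\le1$, and for every $Q\ll P$,
$$H_Q(Z)\ge\mathbb E_QN-D(Q\|P).\tag{8}$$

### 4.1. Two kinds of coordinates

Define
$$w_j(X):=X_j\ln\frac1{x_j}+(1-X_j)\ln^+\frac1{1-x_j+100e_j},\qquad g_j(X):=X_j\mathbf 1\{1-x_j\le100e_j\}.$$
Clearly $0\le w_j(X)\le s_j:=-\ln P(X_j\mid X^{j-1})$. Checking the four values of $(X_j,Y_j)$ and using $1-xy\le(1-x)+(1-y)$ gives
$$N_j\ge w_j(X)g_j(Y)+w_j(Y)g_j(X).\tag{9}$$

**Lemma 1.** There is an absolute constant $e_*>0$ such that $2\,\mathbb Ew_j\,\mathbb Eg_j\ge1.19\,e_j$ whenever $e_j<e_*$.

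*Proof.* Drop the index and assume $e>0$. Since $\mathbb E[x(1-x)]\le e$, Markov's inequality gives $\mathbb Eg\ge0.6$. It remains to show that $\mathbb Ew\ge e-o(e)$ as $e\to0$. We have
$$h(x)-\mathbb E[w\mid x]\le\min\Big\{x,\ (1-x)\ln\Big(1+\frac{100e}{1-x}\Big)\Big\}\le100e .$$
Put $\ell=\ln(1/\sqrt e)$ and split the expectation of the left side into three parts.

- If $x<\sqrt e$, then $x\le h(x)/\ell$. This part contributes at most $e/\ell$.
- The event $\sqrt e\le x\le1-\sqrt e$ has probability at most $\sqrt e/\ell$. It contributes at most $100e^{3/2}/\ell$.
- The variable $r=(1-x)\mathbf 1\{1-x<\sqrt e\}$ has mean at most $e/\ell$. The function $r\ln(1+100e/r)$ is concave and increasing, so this part contributes at most $(e/\ell)\ln(1+100\ell)$.

Each contribution is $o(e)$. ∎

Let $S:=\{i:e_i\ge e_*\}$, $J:=[n]\setminus S$ and $H_J:=\sum_{j\in J}e_j$. Note that $|S|\le H/e_*$.

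**Lemma 2.** We have $H_J=O(\eta)H$, $\ \sum_{i\in S}\mathbb E|x_i-m|=o(H)$, and $|S|=(1+o(1))H/h(\psi)$.

*Proof.* Chase and Lovett [4, Corollary 3.2] proved that
$$G(x,y):=h(xy)-\tfrac\phi2\big(xh(y)+yh(x)\big)\ge0\quad\text{on }[0,1]^2 .$$
The root count in Boppana's proof [2] of the diagonal case shows that $G(x,x)=0$ only for $x\in\{0,m,1\}$. By independence,
$$\mathbb EN_i\ge\phi(1-t)e_i+\mathbb EG(x_i,y_i).\tag{10}$$
For $j\in J$, (9) and Lemma 1 give $\mathbb EN_j\ge1.19e_j$. Since $1-\phi\eta\le\phi(1-t)\le1$, (7) yields
$$\sum_{i\in S}\mathbb EG(x_i,y_i)+0.19H_J\le3\eta H .$$
This proves the first assertion.

We claim that for each $\xi>0$ there is $c>0$ with the following property. If $x,y\in[0,1]$ are i.i.d. with $\mathbb Eh(x)\ge e_*$, $\mathbb Ex\ge m-c$ and $\mathbb EG(x,y)\le c$, then $\mathbb E|x-m|\le\xi$.

If not, a weak limit of counterexamples has $\mathbb Eh(x)\ge e_*$, $\mathbb Ex\ge m$ and $\mathbb EG(x,y)=0$, and it is not the point mass at $m$. Its support lies in $\{0,m,1\}$ and contains $m$. The support excludes $1$ because $G(m,1)>0$. The condition on the mean then excludes $0$, a contradiction.

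For $\eta\le c$, the claim gives $\sum_{i\in S}\mathbb E|x_i-m|\le\xi H/e_*+3\eta H/c$. This proves the second assertion. Finally, $H-H_J=\sum_{i\in S}e_i=|S|h(\psi)+o(H)$. ∎

We will repeatedly use two consequences of $|S|=O(H)$. First, if bounded nonnegative quantities indexed by $S$ have total expectation $o(H)$, then so does any fixed positive power of them. Second, in a sum over $S$ of expectations of a fixed bounded function that is continuous at $(m,\dots,m)$, we may replace $x_i,y_i,m_i$ by $m$ at a cost of $o(H)$.

### 4.2. A sample that reveals little

Identify vectors with subsets of $[n]$. Let $T$ be the union of three independent copies of $X$, independent also of $X$, and write $T_i=\mathbf 1\{i\in T\}$.

**Lemma 3.** $H(X_{S\setminus T}\mid X_T,T)\ge\psi^3H-o(H)$.

*Proof.* We have $H(Z)=H(X_Y\mid Y)+I(Y;Z)$, and
$$I(Y;Z)\ge\sum_{i\in S}I(Y_i;Z_i\mid Y^{i-1})=\sum_{i\in S}\big[\mathbb Eh(m_iy_i)-m_ih(m_i)\big]=\psi H+o(H).$$
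Thus $H(X_Y\mid Y)\le mH+o(H)$.

For a fixed $U\subseteq[n]$, Shearer's inequality [5] gives $H(X_{U\cap Y}\mid Y)\ge(1-t)H(X_U)$, because $Y$ contains each index with probability at least $1-t$. By submodularity,
$$H(X_{U\cup Y}\mid Y)\le tH(X_U)+mH+o(H).$$
Applying this twice gives
$$H(X_T\mid T)\le m(1+\psi+\psi^2)H+o(H)=(1-\psi^3)H+o(H).$$
Since $H(X_J\mid X_S)\le H_J=o(H)$, the chain rule finishes the proof. ∎

Put $\lambda:=\sqrt\eta$. Given $(X,T)$, let $M=(M_j)_{j\in J}$ have independent entries
$$M_j\sim\mathrm{Poisson}\big(\lambda T_jw_j(X)\big).$$
Let $(Y,T',M')$ be an independent copy of $(X,T,M)$, and let $P$ now denote this extended law. Define
$$V:=\Big(M,\ M',\ (g_j(Y))_{j:M_j>0},\ (g_j(X))_{j:M'_j>0}\Big).$$
Each event $\{V=v\}$ is the intersection of an event about $(X,M)$ and an event about $(Y,M')$. As with the transcript of a communication protocol, $X$ and $Y$ therefore remain independent given $V$.

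For $i\in S$, write $S_i:=S\cap[i-1]$ and
$$u_i:=P(X_i=1\mid X_{S_i},V),\qquad v_i:=P(Y_i=1\mid Y_{S_i},V).$$

**Lemma 4.** $\sum_{i\in S}\mathbb E(u_i-m)^2=\sum_{i\in S}\mathbb E(v_i-m)^2=o(H)$.

*Proof.* The two sums are equal by symmetry. The relative entropy of $\mathrm{Poisson}(a)$ with respect to $\mathrm{Poisson}(b)$ is $a\ln(a/b)-a+b$.

*Step 1: $M$ adds little to $X_T$.* For $j\in T$, let $r_j:=-\ln P(X_j\mid X_{T\cap[j-1]},T)$, which is a function of $(X_T,T)$. Comparing $M$ with independent Poisson variables of means $\lambda T_jr_j$, and using $w_j\le s_j$, we get
$$I(X;M\mid X_T,T)\le\lambda\,\mathbb E\sum_{j\in J\cap T}\Big[s_j\ln^+\frac{s_j}{r_j}+r_j\Big].$$
Here $r_j=0$ forces $s_j=0$, and the term is then read as $0$.

Fix $T$ and $X_{T\cap[j-1]}$. Let $q\le1/2$ be the conditional probability of the less likely value of $X_j$. Let $p$ be the probability of that value given $X^{j-1}$, so that $p$ has conditional mean $q$. Put $\ell=\ln(1/q)\ge\ln2$. We bound the contribution of each value of $X_j$ to the mean of $s_j\ln^+(s_j/r_j)$.

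- The less likely value contributes only if $p=q\exp(-d)$ with $d>0$. Its contribution is then at most $q\exp(-d)(\ell+d)d/\ell\le2q$.
- For the other value, $s_j=-\ln(1-p)$ and $r_j\ge q$. Since $(1-p)s_j\le p$ and $(1-p)s_j^2\le p$, its contribution is at most $p\ell+p$, whose mean is $q\ell+q$.

The total is at most $q\ell+3q\le4h(q)$, while $r_j$ has conditional mean $h(q)$. Consequently
$$I(X;M\mid X_T,T)\le5\lambda H(X_T\mid T)=o(H).\tag{11}$$

*Step 2: the coordinates outside $T$ stay unpredictable.* Let $p_i^*:=P(X_i=1\mid X_{S_i},X_T,T,M)$. By Lemma 3 and (11),
$$\sum_{i\in S}\mathbb E\big[(1-T_i)h(p_i^*)\big]\ge\psi^3H-o(H)=\sum_{i\in S}P(T_i=0)h(m_i)-o(H).$$
Since $\mathbb E[p_i^*\mid T_i=0]=m_i$ and $h''\le-4$, it follows that
$$\sum_{i\in S}\mathbb E\big[(1-T_i)(p_i^*-m_i)^2\big]=o(H).\tag{12}$$

*Step 3: $(X,M)$ says little about the bits $T_i$.* Comparison with Poisson variables of means $\lambda w_j(X)$ gives $I(T;X,M)=I(T;M\mid X)\le\lambda H$. Data processing from the three copies that define $T$ gives
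$$D\Big(P_{T_S}\Big\|\prod_{i\in S}P_{T_i}\Big)\le3D\Big(P_{X_S}\Big\|\prod_{i\in S}P_{X_i}\Big)\le3\sum_{i\in S}\big(h(m_i)-e_i\big)=o(H).$$
Therefore
$$\sum_{i\in S}I(T_i;X,M)\le I(T_S;X,M)+D\Big(P_{T_S}\Big\|\prod_{i\in S}P_{T_i}\Big)=o(H).\tag{13}$$

*Step 4: passing to all of $S$.* Let $p_i:=P(X_i=1\mid X_{S_i},M)$ and $a_i:=(X_i-m_i)(p_i-m_i)$. Then
$$\mathbb Ea_i=\mathbb E(p_i-m_i)^2,\qquad\mathbb E[(1-T_i)a_i]=\mathbb E[(1-T_i)(p_i^*-m_i)(p_i-m_i)].$$
By (12), the second expression sums to $o(H)$. Since $a_i$ is a function of $(X,M)$ with $|a_i|\le1$, Pinsker's inequality gives
$$\big|\mathbb E[(1-T_i)a_i]-(1-m_i)^3\,\mathbb Ea_i\big|\le\sqrt{I(T_i;X,M)/2}.$$
Summing and using (13), we find $\psi^3\sum_{i\in S}\mathbb E(p_i-m_i)^2=o(H)$. Hence $H(X_S\mid M)=H+o(H)$.

Given $M$, the pair $(Y,M')$ is independent of $X$. The last component of $V$ consists of $|\{j:M'_j>0\}|$ bits, and this number has mean at most $\lambda H$. Thus
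$$\sum_{i\in S}\mathbb Eh(u_i)=H(X_S\mid V)\ge H(X_S\mid M)-\lambda H=\sum_{i\in S}h(m_i)-o(H).$$
Since $\mathbb Eu_i=m_i$ and $h''\le-4$, the lemma follows. ∎

### 4.3. The coupling

For $i\in S$, let $\xi_i:=(X_i-u_i)/\sqrt{u_i(1-u_i)}$ if $u_i\in[\frac14,\frac34]$, and $\xi_i:=0$ otherwise. Define $\zeta_i$ from $(Y_i,v_i)$ in the same way. Then $|\xi_i\zeta_i|\le3$. Define a law $Q$ of $(X,Y,V)$ by the density
$$L:=\frac{dQ}{dP}=\prod_{i\in S}(1+\rho\,\xi_i\zeta_i).$$

Equivalently, draw $V$, then the pairs of bits indexed by $S$, and then those indexed by $J$. At each step both bits keep their conditional laws under $P$, and their conditional correlation is $\rho$ or $0$. In particular, the laws of $(X,V)$ and of $(Y,V)$ are unchanged, so $Q$ is a coupling of $(\mu,\mu)$.

Under $Q$, the increment $\ln(1+\rho\xi_i\zeta_i)$ has absolute value at most $4\rho$. By Taylor's formula, its conditional mean is at most $\rho^2/2+C\rho^3$ for an absolute constant $C$. Put $K:=|S|(\rho^2/2+C\rho^3)$, which has the required size by Lemma 2. Then $D(Q\|P)\le K$, and (2) follows.

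The martingale part of $\ln L$ has variance at most $16\rho^2|S|\le H$. By Chebyshev's inequality, $Q(\ln L>K+H^{2/3})\le H^{-1/3}$. This proves (3).

It remains to prove (1). Write $\Delta[F]:=\mathbb E_QF-\mathbb E_PF$. For $f=f(X,V)$ and $f'=f'(Y,V)$, we have
$$|\Delta[ff']|\le\rho\,\|f\|_2\|f'\|_2.\tag{14}$$
This is the tensorization of maximal correlation used by Yu [13, Lemma 1], applied conditionally on $V$. To check it, expand $f-\mathbb E[f\mid V]$ and $f'-\mathbb E[f'\mid V]$ into martingale differences along the bits of $X$ and of $Y$, in the order above. Under $Q$, differences from distinct steps are orthogonal. Differences from the same step have conditional correlation at most $\rho$ in absolute value. The Cauchy–Schwarz inequality then gives (14).

*The gain on $S$.* For $i\in S$,
$$\Delta[X_iY_i]=\Delta[(u_i-m)(v_i-m)]+\rho\,\mathbb E_Q\Big[\mathbf 1\{u_i,v_i\in[\tfrac14,\tfrac34]\}\sqrt{u_i(1-u_i)v_i(1-v_i)}\Big].$$
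By Lemma 4 and (14), these terms sum to $\rho\sigma^2|S|+\rho\cdot o(H)$.

Replacing $x_i,y_i$ by $m$ in $N_i$ gives $N_i^\circ=-\ln(1-\psi)+X_iY_i\ln\phi$. To compare the two, expand the logarithms:
$$N_i=\sum_{k\ge1}\frac1k\Big[X_i(1-x_i)^k\cdot Y_i+X_i\cdot Y_i(1-y_i)^k+(1-X_i)x_i^k\cdot y_i^k+X_ix_i^k\cdot(1-Y_i)y_i^k\Big].$$
In each of the four products, both factors lie in $[0,1]$ and are $k$-Lipschitz in $x_i$ or $y_i$. One factor has $L^2$ norm at most $k^{-1/2}$, because $x(1-x)^{2k}\le1/k$. This remains true after $x_i,y_i$ are replaced by $m$, because $m^{2k}\le1/k$.

Put $d_i:=\|x_i-m\|_2$. By (14), the replacement changes $\Delta$ of each product by at most
$$2\rho\min\{k^{-1/2},kd_i\}\le2\rho\,k^{-1/5}d_i^{1/5}.$$
Hence $|\Delta[N_i-N_i^\circ]|=O(\rho\,d_i^{1/5})$, and these errors sum to $\rho\cdot o(H)$ by Lemma 2. Together with (10), this gives
$$\sum_{i\in S}\mathbb E_QN_i\ge\phi(1-t)(H-H_J)+\frac{\sigma^2\ln\phi}{h(\psi)}\rho H-o(\eta)H.\tag{15}$$

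*The contribution of $J$.* Let
$$W:=\sum_{j\in J}w_j(X)g_j(Y),\qquad R:=\sum_{j\in J}M_jg_j(Y).$$
The variable $R$ is a function of $V$, so it has the same mean under $Q$ as under $P$. Since $P(T_j=1)\ge1-0.39^3>0.94$, Lemma 1 gives
$$\mathbb E_QR\ge0.94\cdot0.595\,\lambda H_J .$$
Under $P$ and given $(X,Y,T)$, the variable $R$ is Poisson with mean at most $\lambda W$. With $a:=\exp(0.2)-1<0.2215$, we therefore have $\mathbb E_P\exp(0.2R-a\lambda W)\le1$. The Donsker–Varadhan inequality yields
$$\mathbb E_QW\ge\frac{0.2\,\mathbb E_QR-K}{a\lambda}\ge\frac12H_J-O(\eta^{3/2})H .$$
The same bound holds with $X$ and $Y$ exchanged. By (9),
$$\sum_{j\in J}\mathbb E_QN_j\ge H_J-o(\eta)H.\tag{16}$$

Insert (15) and (16) into (8). Since $\phi(1-t)=1-\phi(t-\psi)\le1$ and $K=O(\eta^2)H$, we obtain (1). ∎

## 5. Proof of Theorem 2

By (5) and (6), $\delta(t)\ge8(\phi^2-\frac12)^2(t-\psi)^2/\ln2\ge50(t-\psi)^2$.

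For the upper bound, let $\tau:=(1409/2000)^2<1/2$, and put
$$r_s(x,y):=xy+s\tau\,x(1-x)y(1-y),\qquad f_s(x):=\sqrt{h(r_s(x,x))}.$$
Write $t_0:=\psi$. We claim that there is $\beta\in(0,1-\phi/2]$ such that, for both $k=0$ and $k=1$ and all $x,y\in[0,1]$,
$$h(r_k(x,y))\ge f_k(x)f_k(y),\tag{17}$$
$$(1-\beta)h(xy)+\beta f_k(x)f_k(y)\ge\frac{xh(y)+yh(x)}{2(1-t_k)}.\tag{18}$$

For $k=1$, these are Lemmas 6.1 and 6.2 of Costa and Sadhu [6]. They prove (18) with $m_0=0.6171147450332022<1-t_1$ in place of $1-t_1$. Their weight is $1-\beta=\frac1{2m_0}+\frac1{8\cdot10^8}$, which exceeds $\phi/2$.

For $k=0$, (17) is [9, Lemma 6.1]. To prove (18) for $k=0$, expand
$$xh(y)+yh(x)-h(xy)=\sum_{l\ge2}\frac{(x-x^l)(y-y^l)}{l(l-1)}.$$
When $y=x$, this is at most $(2/\phi-1)h(x^2)$, since $G(x,x)\ge0$. By Cauchy–Schwarz, it is at most $(2/\phi-1)f_0(x)f_0(y)$ in general. This is (18) with $\beta=1-\phi/2$, and (17) extends it to every smaller $\beta$.

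Now let $\mu=\mathrm{Unif}(A)$ with $p_A\le t$, and use the complemented notation of Section 4. Set $s:=(t-\psi)/(t_1-\psi)\in(0,1)$. Define $Q$ by the density
$$L:=\prod_{i=1}^n\big(1+s\tau(X_i-x_i)(Y_i-y_i)\big)$$
with respect to $P$. This is Liu's coupling [10, Example 5]. It is generated by drawing common independent uniform signs $\omega_i$, letting $X_i=1$ with probability $x_i+\omega_i\sqrt{s\tau}\,x_i(1-x_i)$, and drawing $Y_i$ independently in the same way.

Given the signs, $X$ and $Y$ are i.i.d., so $\mathbb E_Q[f_k(x_i)f_k(y_i)]\ge(\mathbb Ef_k(x_i))^2$. By concavity of $h$ and (17),
$$\mathbb E_Qh(r_s(x_i,y_i))\ge(1-s)(\mathbb Ef_0(x_i))^2+s(\mathbb Ef_1(x_i))^2 .$$
Integrating (18) under $P$ and applying the chain rule gives
$$(1-\beta)H_P(Z)+\beta H_Q(Z)\ge(1-t)\Big(\frac{1-s}{1-\psi}+\frac s{1-t_1}\Big)H=:(1+c)H .$$
Here $c>0$, by strict convexity of $1/x$ and the identity $1-t=(1-s)(1-\psi)+s(1-t_1)$. So at least one of $H_P(Z)$ and $H_Q(Z)$ is at least $(1+c)H$.

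It remains to verify (3) for $Q$. Let $B_i:=|X_i-x_i|+|Y_i-y_i|$. Since $\mu$ is uniform and $1-p\le-\ln p$, we always have $\sum_iB_i\le2H$. Consider
$$F_i:=s\tau(X_i-x_i)(Y_i-y_i)-\frac{s^2\tau^2}{16}B_i .$$
Its conditional mean under $Q$ is
$$s^2\tau^2\Big[x_i(1-x_i)y_i(1-y_i)-\frac{x_i(1-x_i)+y_i(1-y_i)}8\Big]\le0,$$
and $F_i^2\le B_i/2$. Thus the martingale part of $\sum_iF_i$ has variance at most $H$. With $Q$-probability at least $1-H^{-1/3}$,
$$\ln L\le\sum_iF_i+\frac{s^2\tau^2}8H\le H^{2/3}+\frac{s^2\tau^2}8H .$$
So (3) holds with $K=s^2\tau^2H/8$. Applying (4) to $P$ or to $Q$ gives $\delta(t)\le s^2\tau^2/8<s^2/32$. ∎

## 6. Discussion

Theorem 1 shows that, just above $\psi$, the Chase–Lovett families asymptotically have the fewest missing unions on the exponential scale. The error term is not explicit, because Lemma 2 uses compactness. We do not know whether (6) is an equality for any fixed $t>\psi$, and the two constants in Theorem 2 are far apart.

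The coupling arguments of [6,9,10,12,13] average the entropy of a dependent coupling with that of the independent one. The independent coupling compensates for possible losses on coordinates of small entropy, but the averaging dilutes the gain. Conditioning on $V$ prevents these losses within a single coupling, which is why Theorems 1 and 3 have sharp constants. Our estimates for $V$ require weak correlation. It would be interesting to extend them to correlation of constant size, since Frankl's conjecture is equivalent to the finiteness of $\delta(t)$ for every $t<1/2$.
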